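\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Id}{Id}

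\begin{document}

\title[Limits of separation and inpainting with arbitrary frames]
{Limits of multi-component separation and inpainting with arbitrary frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Inpainting, geometric separation, $l_1$ minimization, frames,
shearlets, cluster coherence, Jensen's inequality}

\begin{abstract}
Recovery guarantees for $l_1$ inpainting of curved edges at frequency $2^{2j}$
require the missing strip to be narrower than $2^{-j}$, the length of a
shearlet. We show that for guarantees with rapidly decaying error this
restriction cannot be removed by changing the frame. Our test images are sums
of at most $j^{14}$ exact parabolas with separated curvatures. Shearlets inpaint
them with rapidly decaying error across strips of half-width
$2^{-(1+\epsilon)j}$. Once the half-width reaches $j^3 2^{-j}$, this is
impossible for every frame in which Schwartz functions have $l_p$ coefficients
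for some $p<1$. The result holds for any number of further components and any
data term, even if the frame is designed for the scale and the mask. For almost
every single parabola we also rule out all such guarantees based on clusters.
The cause is the assignment of the edges to one component: if two components
may share them, the same algorithm recovers every test image exactly across a
strip of fixed width. The proofs use Jensen's inequality in the curvature
parameter.
\end{abstract}

\maketitle

\section{Introduction}

Images from astronomy or seismic exploration typically superpose points, edges
and texture, and some of their pixels are never recorded. Morphological
component analysis \cite{ESQD} treats both difficulties at once. It assigns one
frame to each kind of structure and minimizes the sum of the $l_1$ norms of the
frame coefficients among all decompositions that fit the data. The asymptotic
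theory of this method began with Donoho and Kutyniok \cite{DK}, who separated
points from curves by means of joint concentration and cluster coherence. King,
Kutyniok and Zhuang \cite{KKZ} carried these tools over to inpainting. They
filtered a straight edge to frequencies of size $2^{2j}$, removed a strip
$\{|x_1|\le h_j\}$, and proved that shearlets recover the edge asymptotically if
$h_j=o(2^{-j})$. Genzel and Kutyniok \cite{GK} obtained errors that decay
\emph{rapidly}, that is, faster than every power of $2^{-j}$, and showed that
longer atoms bridge wider gaps in a straight edge. Curved edges were treated
with shearlets in \cite{GLR}, two components with missing data in \cite{DLK},
and any number of components with general frames by Do \cite{Do}. The main
application in \cite{Do} recovers points, a line and texture with rapidly
decaying error when $h_j=o(2^{-(1+\epsilon)j})$.

All these conditions on the gap are sufficient conditions for particular
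systems. The negative result in \cite{KKZ} concerns thresholding with wavelets,
and the necessity of a gap condition for $l_1$ minimization is raised as an open
problem in \cite[Section 5.3]{GK}. Behind it lies a larger question: is $2^{-j}$
the limit for curved edges, or is there a better frame? For curves that are
merely $C^2$ there is an obvious obstruction, since a bump of height $h_j^2$ can
be hidden in the strip. For parabolas there is none. Every arc determines the
whole curve, and missing seismic traces are restored in practice by fitting
parabolas \cite{KV}. One would therefore expect a frame with long bent atoms, in
the spirit of \cite{LPS}, or a frame learned for the given mask, to extend the
guarantees to much wider gaps.

In this paper we prove that no such frame exists. We work with a class $\cF_j$
of sums of at most $j^{14}$ parabolas, a number that is polylogarithmic in the
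frequency. Of the frames we ask only that Schwartz functions have $l_p$
coefficients for some $p<1$. They may also change with $j$, subject to
polynomial bounds. No localization, invariance or bound on the redundancy is
assumed. Our results are the following.
\begin{enumerate}[label=(\arabic*)]
\item Shearlets inpaint $\cF_j$ with rapidly decaying error if
$h_j\le 2^{-(1+\epsilon)j}$, and no frame does so if $h_j\ge j^32^{-j}$. The
lower bound applies to the minimizers themselves, for any number of further
components and any data term.
\item For $h_j\ge j^32^{-j}$ and almost every single parabola, all clusters
with rapidly decaying residual have concentration tending to $1$ along a
subsequence. The existing guarantees need concentration below $1/2$.
\item If the edges may be shared between two components, there are two frames
for which the sum of the outputs equals $f$ for every $f\in\cF_j$. Here the width
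of the strip may be independent of $j$, and the recovery is stable.
\end{enumerate}
The lower bound in (1) is a power of $2^{-j}$ whose exponent depends on the
frame. We show that this dependence cannot be avoided.

The main idea is to let the curvature become complex. Continuation to imaginary
curvature turns a parabolic edge into a single shearlet-like atom, which fits
into the missing strip. By Jensen's inequality, a frame element that detects this
atom must detect a non-negligible fraction of all parabolas. Consequently a few
random parabolas can imitate the atom on any two significant frame coefficients,
although their span is far from it. We show that such pairwise imitation is
enough to mislead $l_1$ minimization.

Several ingredients are classical. Chirps are boundary values of Gaussians
\cite{Fol}, and Jensen's inequality is a standard source of uncertainty
principles \cite{HJ}. The role of vanishing coefficients in analysis
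minimization was stressed in \cite{NDEG}, and the difference between the analysis
and synthesis formulations in \cite{EMR}. Analysis minimization can succeed
without very sparse coefficients \cite{GKM}, so (1) needs an argument that is
independent of clusters. Result (3) combines a reduction to synthesis
minimization with the dual certificate of Fuchs \cite{Fuchs}, under a separation
condition like that of \cite{CFG}. To our knowledge, the imitation argument and
the lower bounds for arbitrary frames are new.

\subsection{Outline}
Section \ref{sec:form} recalls the algorithms. Section \ref{sec:obs} derives
abstract lower bounds from imitation, and Section \ref{sec:two} gives an
abstract guarantee for two components. In Section \ref{sec:app} we introduce the
image model, state the main results, and prove them after the necessary
estimates. Section \ref{sec:end} contains a summary.

\section{Mathematical formulation}\label{sec:form}

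\subsection{Notations and definitions}
Let $\cH$ be a separable complex Hilbert space with norm $\|\cdot\|_2$. For a
countable family $\Phi=\{\phi_i\}_{i\in I}$ we write
$\Phi^*f=(\ip{f}{\phi_i})_{i\in I}$. The family is a \emph{frame} with bounds
$0<A\le B<\infty$ if
\[
A\|f\|_2^2\le\|\Phi^*f\|_2^2\le B\|f\|_2^2,\qquad f\in\cH,
\]
and a \emph{Parseval frame} if $A=B=1$. Note that $\|\phi_i\|_2\le\sqrt B$. We
use the Fourier transform $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}\,dx$. A
sequence \emph{decays rapidly} if it is $O(2^{-qj})$ for every $q$. The letters
$c$ and $C$ denote positive constants that do not depend on $j$.

\subsection{Problem of separation and inpainting}
The space is an orthogonal sum $\cH=\cH_K\oplus\cH_M$ of a known and a missing
part, with projections $P_K$ and $P_M$. We observe
$y=P_K(f_1+\dots+f_N+\zeta)$, where $\zeta$ is noise. Separation and inpainting
together ask for each component $f_m$. Inpainting alone asks for their sum.

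\subsection{Recovery via $l_1$ minimization}
Given frames $\Phi_1,\dots,\Phi_N$, the two algorithms of \cite{Do} are
\begin{align}
&\min_{x_1,\dots,x_N}\ \sum_{m=1}^N\|\Phi_m^*x_m\|_1
\quad\text{subject to}\quad P_K(x_1+\dots+x_N)=y,\label{alg1}\\
&\min_{x_1,\dots,x_N}\ \sum_{m=1}^N\|\Phi_m^*x_m\|_1
+\lambda\,\mathcal R\big(P_K(x_1+\dots+x_N)-y\big),\label{alg2}
\end{align}
where $\lambda>0$ and $\mathcal R\ge0$. A \emph{solution}
$(f_1^\star,\dots,f_N^\star)$ is a minimizer with finite objective value. Our
lower bounds use only one property of solutions.

\begin{definition}
A vector $x\in\cH$ is \emph{$\Phi$-minimal} if $\|\Phi^*x\|_1<\infty$ and
$\|\Phi^*x\|_1\le\|\Phi^*(x+z)\|_1$ for all $z\in\cH_M$.
\end{definition}

\begin{lemma}\label{lem:min}
For all data $y$ and every solution of \eqref{alg1} or \eqref{alg2}, each
$f_m^\star$ is $\Phi_m$-minimal.
\end{lemma}
\begin{proof}
Adding $z\in\cH_M$ to $f_m^\star$ affects neither the constraint nor the data
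term.
\end{proof}

The known guarantees rest on the \emph{concentration} of a cluster
$\Lambda\subset I$,
\[
\kappa(\Lambda)=\sup\Big\{\frac{\|\one_\Lambda\Phi^*z\|_1}{\|\Phi^*z\|_1}
:\ z\in\cH_M,\ 0<\|\Phi^*z\|_1<\infty\Big\}.
\]
Let $\Phi$ be a Parseval frame, $\|\Phi^*f\|_1<\infty$ and
$\kappa(\Lambda)<1/2$. By \cite[Lemma 2.3]{KKZ}, every solution of \eqref{alg1}
with $N=1$ and $y=P_Kf$ satisfies
\begin{equation}\label{eq:kkz}
\|f^\star-f\|_2\le\frac{2\|\one_{\Lambda^c}\Phi^*f\|_1}{1-2\kappa(\Lambda)}.
\end{equation}
For a Parseval frame, the expansion $z=\sum_l\ip{z}{\phi_l}P_M\phi_l$ of
$z\in\cH_M$ also gives the usual bound by the cluster coherence,
\begin{equation}\label{eq:coh}
\kappa(\Lambda)\le\sup_{l\in I}\sum_{i\in\Lambda}|\ip{P_M\phi_i}{\phi_l}|.
\end{equation}
The $N$-joint concentration $\kappa_N$ of \cite{Do} is at least
$\kappa(\Lambda_m)$ for each $m$, as one sees by taking the $m$-th component in
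$\cH_M$ and the others zero. Lower bounds for $\kappa$ therefore apply to the
multi-component theory as well.

\section{Theoretical limits for a component in an arbitrary frame}\label{sec:obs}

\subsection{Imitation of a missing vector}
Fix a frame $\Phi$ and a nonzero $g\in\cH_M$. Put $X=\Phi^*g$ and
$\mu=\|X\|_\infty$.

\begin{definition}
The \emph{spread} $n=n(g,\Phi)$ is the least cardinality of a finite set
$S\subset I$ with $\|\one_{S^c}X\|_1\le\mu/8$. A set with this property and this
cardinality is called \emph{significant}. If $X\notin l_1$, we put $n=\infty$.
\end{definition}

A significant set contains an index $i_0$ with $|X_{i_0}|=\mu$, and
\begin{equation}\label{eq:mu}
A\|g\|_2^2\le\mu\|X\|_1\le 2n\mu^2.
\end{equation}
Suppose that $X\in l_p$ with $p<1$. At most $t^{-p}\|X\|_p^p$ entries of $X$
exceed $t$ in modulus, and the moduli of the others sum to at most
$t^{1-p}\|X\|_p^p$. We choose $t$ so that the last quantity equals $\mu/8$. With
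\eqref{eq:mu} this gives
\begin{equation}\label{eq:spread}
n\le\Big(\frac{8\|X\|_p}{\mu}\Big)^{p/(1-p)}
\le\Big(\frac{8\|X\|_p^2}{A\|g\|_2^2}\Big)^{p/(1-p)}.
\end{equation}

\begin{definition}
Let $e_1,\dots,e_r\in\cH$, and write $f_d=\sum_kd_ke_k$ for $d\in\R^r$. Given
$L\ge1$ and $\eta\ge0$, these vectors \emph{$(L,\eta)$-imitate $g$ on $S$} if for
all $i,l\in S$ there is $d\in\R^r$ with
\[
\|d\|_1\le L,\qquad |\ip{g-f_d}{\phi_i}|\le\eta,\qquad|\ip{g-f_d}{\phi_l}|\le\eta.
\]
\end{definition}

Since $d$ may depend on the pair $(i,l)$, the vector $g$ need not be close to the
span of the $e_k$. For the rest of this section we assume that $n<\infty$, that
$e_1,\dots,e_r$ $(L,\eta)$-imitate $g$ on a significant set $S$, and that
\begin{equation}\label{eq:hyp}
\eta\le\frac{\mu^2}{48n^2LQ},\qquad\text{where}\quad
Q\ge\max\Big\{\mu,\ \max_{k\le r,\,i\in S}|\ip{e_k}{\phi_i}|\Big\}.
\end{equation}

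\subsection{Concentration analysis}
We first show that no choice of cluster makes \eqref{eq:kkz} small.

\begin{proposition}\label{prop:cluster}
There is $d\in[-1,1]^r$ such that every $\Lambda\subset I$ with
$\kappa(\Lambda)\le1/2$ satisfies
\[
\|\one_{\Lambda^c}\Phi^*f_d\|_1\ge\frac{\|\Phi^*g\|_1}{64L}.
\]
\end{proposition}
\begin{proof}
Let $d$ be uniformly distributed in $[-1,1]^r$, and put
$Y_i=\max\{|X_i|-\eta,0\}$. For each $i\in S$, imitation gives an index $k$ with
$|\ip{e_k}{\phi_i}|\ge Y_i/L$. If all other coordinates of $d$ are fixed, the
inequality $|\ip{f_d}{\phi_i}|<Y_i/(8L)$ confines $d_k$ to an interval of length
at most $1/4$. It therefore has probability at most $1/8$. Hence we can choose
$d$ so that the set $S'$ of those $i\in S$ for which it holds satisfies
$\sum_{i\in S'}Y_i\le\|X\|_1/8$.

If $\kappa(\Lambda)\le1/2$, then $\|\one_{\Lambda^c}X\|_1\ge\|X\|_1/2$. Since
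$n\eta\le\mu/8$ by \eqref{eq:hyp}, we obtain
\[
8L\,\|\one_{\Lambda^c}\Phi^*f_d\|_1
\ge\sum_{i\in S\setminus(\Lambda\cup S')}Y_i
\ge\frac{\|X\|_1}2-\frac\mu8-n\eta-\frac{\|X\|_1}8\ge\frac{\|X\|_1}8 .\qedhere
\]
\end{proof}

\subsection{Analysis of the minimizers}
Failure of a sufficient condition does not imply failure of the algorithm. To
prove the latter, we construct a signal for which subtracting a small multiple of
$g$ lowers one coefficient to first order and, on average, raises the others only
to second order.

\begin{theorem}\label{thm:abstract}
There is $d\in\R^r$ with $\|d\|_1\le1$ such that every $\Phi$-minimal $x$
satisfies
\[
\sqrt{nB}\,\|x-f_d\|_2\ge\|\one_S\Phi^*(x-f_d)\|_1\ge\frac{\mu^2}{64n^2L^2Q}.
\]
\end{theorem}
\begin{proof}
The first inequality follows from Cauchy--Schwarz. Fix $i_0\in S$ with
$|X_{i_0}|=\mu$. For $i\in S$, let $y_i$ be a combination of the $e_k$ that
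imitates $g$ on the pair $(i_0,i)$. For $i\ne i_0$ put $z_i=y_{i_0}-y_i$. Then
\begin{equation}\label{eq:zi}
|\ip{z_i}{\phi_{i_0}}|\le2\eta,\qquad
|\ip{y_{i_0}-g-z_i}{\phi_i}|\le\eta,\qquad
|\ip{z_i}{\phi_i}|\le2LQ.
\end{equation}
Take independent variables $\omega_i$, uniform in $[-1,1]$, and set
\[
\epsilon=\frac{\mu}{4nLQ}\le1,\qquad
z=\sum_{i\in S\setminus\{i_0\}}\omega_iz_i,\qquad f=z+\epsilon y_{i_0}.
\]
We estimate the means of $\Delta_i=|\ip{f}{\phi_i}|-|\ip{f-\epsilon g}{\phi_i}|$.

For $i=i_0$ we have
$\Ex|\ip{f}{\phi_{i_0}}|\ge|\Ex\ip{f}{\phi_{i_0}}|\ge\epsilon(\mu-\eta)$, while
$|\ip{f-\epsilon g}{\phi_{i_0}}|\le2(n-1)\eta+\epsilon\eta$. Thus
\begin{equation}\label{eq:d0}
\Ex\Delta_{i_0}\ge\epsilon\mu-2n\eta.
\end{equation}

For $i\ne i_0$, consider
$\varphi(t)=\Ex|\ip{z-\omega_iz_i}{\phi_i}+t\ip{z_i}{\phi_i}|$ for real $t$. This
function is even and $2LQ$-Lipschitz. The symmetry of $z$ and the triangle
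inequality give
$\Ex|\ip{f}{\phi_i}|\ge\Ex|\ip{z}{\phi_i}|=\Ex\varphi(\omega_i)$. By
\eqref{eq:zi}, we also have
$\Ex|\ip{f-\epsilon g}{\phi_i}|\le\Ex\varphi(\omega_i+\epsilon)+\epsilon\eta$.
Moreover,
\[
\Ex\varphi(\omega_i+\epsilon)-\Ex\varphi(\omega_i)
=\frac12\int_0^\epsilon\big(\varphi(1+t)-\varphi(1-t)\big)\,dt\le LQ\epsilon^2.
\]
Hence $\Ex\Delta_i\ge-LQ\epsilon^2-\eta$. Together with \eqref{eq:d0} and
\eqref{eq:hyp}, this yields
\[
\Ex\sum_{i\in S}\Delta_i\ge\epsilon\mu-3n\eta-nLQ\epsilon^2\ge\frac{\epsilon\mu}2.
\]
Fix a realization with $\sum_{i\in S}\Delta_i\ge\epsilon\mu/2$. Since
$g\in\cH_M$, every $\Phi$-minimal $x$ satisfies
\[
0\ge\|\Phi^*x\|_1-\|\Phi^*(x-\epsilon g)\|_1
\ge\frac{\epsilon\mu}2-2\|\one_S\Phi^*(x-f)\|_1-\epsilon\|\one_{S^c}X\|_1.
\]
It follows that $\|\one_S\Phi^*(x-f)\|_1\ge\epsilon\mu/8$. The coefficients of $f$
in terms of the $e_k$ have $l_1$ norm at most $2nL$. Multiples of $\Phi$-minimal
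vectors are $\Phi$-minimal, so $f_d=f/(2nL)$ has the required property.
\end{proof}

\section{Theoretical guarantee for two components}\label{sec:two}

Theorem \ref{thm:abstract} concerns each output $f_m^\star$ separately. It says
nothing about their sum, which is proposed for pure inpainting in
\cite[Section 6]{Do}. We now show that two components can reproduce synthesis
minimization over any finite dictionary.

Let $\{e_\theta\}_{\theta\in\Theta}$ be a finite family of unit vectors. Let
$f=\sum_{\theta\in T}d_\theta e_\theta$ with $T\subset\Theta$ and real
$d_\theta\ne0$. We assume that, for some $\tau\ge1$ and $0\le\gamma<1$,
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} there is $v\in\cH_K$ with $\|v\|_2\le\tau/4$ such that
$\ip{e_\theta}{v}=\sgn d_\theta$ for $\theta\in T$ and
$|\ip{e_\theta}{v}|\le\gamma$ for $\theta\notin T$;
\item\label{C2} $\|x\|_2\le\tau\|P_Kx\|_2$ for all $x$ in the span of
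$\{e_\theta\}_{\theta\in T}$.
\end{enumerate}
Let $\cB$ be an orthonormal basis that contains distinct elements
$u_\theta\in\cH_K$, $\theta\in\Theta$, each orthogonal to the whole dictionary.
Put $\nu=\lceil2\tau|\Theta|^{1/2}\rceil$ and
\[
Dx=\frac\tau\nu\sum_{\theta\in\Theta}\ip{x}{u_\theta}e_\theta,
\qquad\text{so that}\quad\|D\|\le\frac12.
\]
Let $\Phi_2$ consist of the $u_\theta$ and of $\nu^2$ copies of $u/\nu$ for every
other $u\in\cB$. This is a Parseval frame. Applying $(\Id-D)^*$ to its elements
gives a frame $\Phi_1$ with $\Phi_1^*=\Phi_2^*(\Id-D)$ and bounds $1/4$ and
$9/4$. Neither frame depends on $f$.

\begin{theorem}\label{thm:twoabs}
Assume \ref{C1} and \ref{C2}. Every solution of \eqref{alg1} with the frames
$\Phi_1,\Phi_2$ and the data $y=P_K(f+\zeta)$ satisfies
\[
\|f_1^\star+f_2^\star-f\|_2\le\frac{16\tau^2}{1-\gamma}\,\|\cB^*\zeta\|_1.
\]
\end{theorem}
\begin{proof}
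Write $|x|=\|\cB^*x\|_1\ge\|x\|_2$, and let $\Pi$ be the orthogonal projection
onto the span of the $u_\theta$. Then
$\|\Phi_2^*x\|_1=\nu|x-\Pi x|+|\Pi x|$ and $\Pi D=0$. Put
\[
d'_\theta=\frac\tau\nu\ip{f_1^\star}{u_\theta},\quad
z_1=f_1^\star-\Pi f_1^\star-Df_1^\star,\quad
z_2=f_2^\star-\Pi f_2^\star,\quad t=|z_1|+|z_2|.
\]
Since $u_\theta\in\cH_K$, the constraint gives
$\Pi(f_1^\star+f_2^\star)=\Pi\zeta$. Therefore
\begin{equation}\label{eq:sum}
f_1^\star+f_2^\star=\sum_{\theta\in\Theta}d'_\theta e_\theta+z_1+z_2+\Pi\zeta,
\end{equation}
and the objective value is at least $\nu t+(2\nu/\tau)\|d'\|_1-|\zeta|$. With
$u=(\nu/\tau)\sum_{\theta\in T} d_\theta u_\theta$, the pair $(f+u,\zeta-u)$ is
feasible and has objective value at most $(2\nu/\tau)\|d\|_1+\nu|\zeta|$. Thus
\[
\frac\tau2\,t+\|d'\|_1\le\|d\|_1+\tau|\zeta|.
\]
On the other hand, pairing the constraint with $v$ and using \eqref{eq:sum} gives
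\[
\|d\|_1\le\|\one_Td'\|_1+\gamma\|\one_{T^c}d'\|_1+\frac\tau4(t+|\zeta|).
\]
Adding the two inequalities, we find
$\frac\tau4t+(1-\gamma)\|\one_{T^c}d'\|_1\le\frac54\tau|\zeta|$. Hence
\[
s:=\|\one_{T^c}d'\|_1+t+|\zeta|\le\frac{8\tau}{1-\gamma}|\zeta|.
\]
By the constraint, $x=\sum_{\theta\in T}(d'_\theta-d_\theta)e_\theta$ satisfies
$\|P_Kx\|_2\le s$. Now \ref{C2} and \eqref{eq:sum} bound the error by
$(\tau+1)s$.
\end{proof}

The two outputs store the synthesis coefficients with opposite signs, and the
stored parts cancel in the sum. A single component can store them too, but it
cannot cancel them.

\begin{remark}\label{rem:one}
Suppose instead that $u_\theta\in\cH_M$. For $\tau'\ge\tau$ let
$Dx=\tau'\sum_\theta\ip{x}{u_\theta}e_\theta$ and $\Phi^*=\cB^*(\Id-D)$. As
$D^2=0$, this is a frame with bounds $(1+\|D\|)^{-2}$ and $(1+\|D\|)^2$. With
$d'_\theta=\tau'\ip{x}{u_\theta}$ and $z=x-\Pi x-Dx$, we have
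$\tau'\|\Phi^*x\|_1=\|d'\|_1+\tau'|z|$. For a solution of \eqref{alg1} with $N=1$
and $y=P_Kf$, the preceding argument gives $d'=d$ and $z=0$. Hence
$\|f^\star-f\|_2=\|d\|_2/\tau'$.
\end{remark}

\section{Inpainting of curved edges in multiple component images}\label{sec:app}

From now on $\cH=L^2(\R^2)$, the scale $j$ is large, and $R=2^{2j}$. The missing
space at scale $j$ is $\cH_M=L^2(\{|x_1|\le h_j\})$.

\subsection{Model of components}
Only the edges need to be modelled, since our lower bounds hold whatever the
other components are. Let $0<\rho\le1/20$, and let $w\in C^\infty(\R)$ be positive
on $(-\rho,\rho)$ and zero elsewhere. Let $\sigma\ne0$ be a real Schwartz function
with $\hat\sigma$ supported in $\{1/16\le|\xi|\le1/2\}$. For $\theta=(a,b)$, the
\emph{parabolic edge} at scale $j$ is
\[
\cC_{j,\theta}(x)=R\,w(x_1)\,\sigma\big(R(x_2-ax_1^2-b)\big).
\]
Its norm is $E=\|w\|_2\|\sigma\|_2\,2^j$, and
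\begin{equation}\label{eq:ft}
\hat\cC_{j,\theta}(\xi)=\hat\sigma(\xi_2/R)
\int w(t)e^{-2\pi i(\xi_1t+\xi_2(at^2+b))}\,dt.
\end{equation}

This includes the usual multiscale model. The filter $W(\xi/R)$ of \cite{GK,Do}
is supported in $[-R/2,R/2]^2$ and is independent of $\xi_1$ for
$|\xi_1|\le R/16$. If $|a|\le1$, $|\xi_2|\le R/2$ and $|\xi_1|\ge R/16$, the
integral in \eqref{eq:ft} is $O(|\xi_1|^{-q})$ for all $q$ by non-stationary
phase. So for $\hat\sigma=W(0,\cdot)$, the filtered version of the distribution
$\varphi\mapsto\int w(t)\varphi(t,at^2+b)\,dt$ differs from $\cC_{j,\theta}$ by a
rapidly decaying amount in $L^2$. Up to normalization, the profile
$\hat\sigma(\xi)=W(0,\xi)/(i\xi)$ gives jump edges.

\begin{definition}
Let $\Theta_j=(2R)^{-1}\Z^2\cap[-1,1]^2$. The class $\cF_j$ consists of the images
\[
f=\sum_{k=1}^rd_k\,\cC_{j,\theta_k},\qquad r\le j^{14},\quad d_k\in[-1,1],\quad
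\theta_k=(a_k,b_k)\in\Theta_j,
\]
with $|a_k-a_l|\ge2^{-j}$ for $k\ne l$.
\end{definition}

\subsection{Sparse representations}
We allow a different frame at each scale.

\begin{definition}
A sequence of frames $\Phi^{(j)}$ with bounds $A_j,B_j$ is \emph{admissible} if
there are $p\in(0,1)$, $\alpha>0$ and a continuous seminorm
$\|\cdot\|_{\mathcal S}$ on the Schwartz space such that, for large $j$,
\[
2^{-\alpha j}\le A_j\le B_j\le2^{\alpha j},\qquad
\|(\Phi^{(j)})^*\varphi\|_p\le2^{\alpha j}\|\varphi\|_{\mathcal S}
\quad\text{for all }\varphi\in\mathcal S(\R^2).
\]
\end{definition}

By the closed graph theorem, a fixed frame is admissible as soon as all Schwartz
functions have $l_p$ coefficients for some $p<1$. Integration by parts shows this
for the smooth band-limited wavelet, Gabor and shearlet frames.

We denote by $\mathbf\Psi$ the smooth Parseval frame of shearlets from \cite{GL}.
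Its elements of scale $j'$ in the vertical cone have the form
\begin{equation}\label{eq:shear}
\psi^{\rm v}_{j',l,k}(x)=2^{3j'/2}\,\psi_{j',l}
\big(2^{j'}x_1-k_1,\ 2^{2j'}x_2+l2^{j'}x_1-k_2\big),
\end{equation}
where $|l|<2^{j'}$, $k\in\Z^2$, and the $\psi_{j',l}$ form a bounded subset of
$\mathcal S(\R^2)$. Their spectra lie in
\begin{equation}\label{eq:spec}
\big\{\xi:\ 2^{2j'-4}\le\|\xi\|_\infty\le2^{2j'-1},\quad
|2^{j'}\xi_1/\xi_2-l|\le1\big\}.
\end{equation}
In the horizontal cone the coordinates are interchanged. The frame also contains
low-pass elements, and boundary elements with $l=\pm2^{j'}$ which obey the same
decay estimates.

Finally we define the atom that will be hidden in the strip. Fix a smooth
$\chi:\R\to[0,1]$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For
$j^{-3}\le s\le1$ let
\[
g_{j,s}(x)=R\,\chi(2^jj^{-3}x_1)\,w(x_1)\int\hat\sigma(\xi)\,
e^{-2\pi sR|\xi|x_1^2}\,e^{2\pi iR\xi x_2}\,d\xi,
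\]
and write $g_j$ for the case $s=j^{-3}$. The function $g_{j,s}$ is real, and it
belongs to $\cH_M$ if $h_j\ge j^32^{-j}$. Each of its Schwartz seminorms is
bounded by a power of $R$. Plancherel's theorem in $x_2$ gives
\begin{equation}\label{eq:gnorm}
c\,2^{j/2}\le\|g_{j,s}\|_2\le E,
\end{equation}
where the lower bound comes from the region $|x_1|\le2^{-j}$.

\subsection{Main results}
We begin with the benchmark, which follows from the method of \cite{KKZ,GK}.

\begin{theorem}\label{thm:narrow}
Let $0<\epsilon<1$ and $h_j\le2^{-(1+\epsilon)j}$. For $f\in\cF_j$, let $f^\star$
solve \eqref{alg1} with the single frame $\mathbf\Psi$ and $y=P_Kf$. Then
$\|f^\star-f\|_2$ decays rapidly, uniformly in $f$.
\end{theorem}

Our central result concerns slightly wider strips and all frames.

\begin{theorem}\label{thm:main}
There are $c>0$ and $j_0$, depending only on $w,\sigma,\chi$, with the following
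property. Let $j\ge j_0$ and $h_j\ge j^32^{-j}$. Let $\Phi$ be any frame with
bounds $A,B$ for which the spread $n=n(g_j,\Phi)$ satisfies $nB/A\le e^{j^2/4}$.
\begin{enumerate}[label=(\roman*)]
\item There is $f\in\cF_j$ such that every $\Phi$-minimal $x$ satisfies
\[
\|x-f\|_2\ge c\,\frac AB\,n^{-7/2}.
\]
\item There is $f\in\cF_j$ such that every cluster with $\kappa(\Lambda)\le1/2$
satisfies
\[
\|\one_{\Lambda^c}\Phi^*f\|_1\ge c\sqrt A\;2^{j/2}.
\]
\end{enumerate}
\end{theorem}

At $h_j=j^32^{-j}$ the missing part of an edge has norm of order
$j^{3/2}2^{j/2}$. So by (ii), up to powers of $j$, the guarantee \eqref{eq:kkz} is
no better than filling the strip with zeros. Part (i) has the following
consequence for the algorithms.

\begin{corollary}\label{cor:main}
Let $(\Phi^{(j)})$ be admissible and $h_j\ge j^32^{-j}$. There are $\beta>0$ and
images $f^{(j)}\in\cF_j$ such that the following holds for all large $j$. Take any
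$N\ge1$, any frames $\Phi_1,\dots,\Phi_N$ with $\Phi_m=\Phi^{(j)}$, and any
$y,\lambda,\mathcal R$. Then every solution of \eqref{alg1} or \eqref{alg2}
satisfies
\[
\|f_m^\star-f^{(j)}\|_2\ge2^{-\beta j}.
\]
\end{corollary}

In particular, $y$ may be the known part of $f^{(j)}$ plus arbitrary points and
texture. Since $\|f^{(j)}\|_2\le j^{14}E$, the relative error does not decay
rapidly either.

The images in Theorem \ref{thm:main} vary with the scale. For guarantees based on
clusters, one fixed edge is already an obstruction.

\begin{theorem}\label{thm:single}
Let $(\Phi^{(j)})$ be admissible and $h_j\ge j^32^{-j}$. Then almost every
$\theta\in[-1,1]^2$ has the following property. If $\Lambda_j$ are clusters for
which $\|\one_{\Lambda_j^c}(\Phi^{(j)})^*\cC_{j,\theta}\|_1$ decays rapidly, then
\[
\limsup_{j\to\infty}\kappa(\Lambda_j)=1.
\]
\end{theorem}

The last theorem shows that the data do determine the images in $\cF_j$, and that
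\eqref{alg1} can find them.

\begin{theorem}\label{thm:two}
Let $0<h<\rho$ be fixed and $h_j\le h$. There are an orthonormal wavelet basis
$\cB$ and two admissible sequences $(\Phi_1^{(j)})$, $(\Phi_2^{(j)})$ with frame
bounds in $[1/4,9/4]$ such that the following holds for large $j$. For every
$f\in\cF_j$, every solution of \eqref{alg1} with these two frames and
$y=P_K(f+\zeta)$ satisfies
\[
\|f_1^\star+f_2^\star-f\|_2\le Cj^{16}\|\cB^*\zeta\|_1.
\]
In the absence of noise the recovery is exact.
\end{theorem}

\begin{remark}\label{rem:sharp}
The exponent in Corollary \ref{cor:main} must depend on the frames. For every
$\beta$ and all $0<h_j\le h$ there is an admissible sequence with which
\eqref{alg1}, for $N=1$, recovers $\cF_j$ with error at most $2^{-\beta j}$ for
large $j$. We prove this together with Theorem \ref{thm:two}.
\end{remark}

\subsection{Estimates by continuation in the curvature}
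Let $v\in L^2(\R^2)$ be real with $\|v\|_2\le1$, and put
\[
V(t,\xi)=R\,w(t)\,\hat\sigma(\xi)\int v(t,x_2)e^{2\pi iR\xi x_2}\,dx_2 .
\]
Here the Fourier integral is taken in the $L^2$ sense. By Cauchy--Schwarz and
Plancherel, $\|V\|_{L^1}\le E$. Moreover $V(t,-\xi)=\overline{V(t,\xi)}$, and
\[
U(a,b):=\ip{\cC_{j,(a,b)}}{v}=\iint V(t,\xi)\,e^{-2\pi iR\xi(at^2+b)}\,dt\,d\xi.
\]
The positive frequencies contribute, at $b=0$,
\[
U^+(a)=\iint_{\xi>0}V(t,\xi)\,e^{-2\pi iR\xi at^2}\,dt\,d\xi.
\]
Because $\xi t^2\ge0$, this function is holomorphic for $\im a<0$, and it is
continuous and bounded by $E$ for $\im a\le0$. Jensen's inequality for a
half-plane states that the logarithm of the modulus of a bounded holomorphic
function is at most the Poisson integral of its boundary values
\cite[Chapter II]{Gar}. Thus
\begin{equation}\label{eq:jensen}
\log|U^+(-is)|\le\int_\R\log|U^+(a)|\,dP_s(a),\qquad
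dP_s(a)=\frac{s\,da}{\pi(a^2+s^2)}.
\end{equation}
Next, $\ip{g_{j,s}}{v}=\iint V(t,\xi)\chi(2^jj^{-3}t)e^{-2\pi sR|\xi|t^2}dt\,d\xi$.
Without the cutoff this integral equals $2\re U^+(-is)$. Where the cutoff differs
from $1$, we have $sR|\xi|t^2\ge j^3/64$ on the support of $V$. Hence
\begin{equation}\label{eq:gU}
|\ip{g_{j,s}}{v}|\le2|U^+(-is)|+Ee^{-\pi j^3/32}.
\end{equation}

To pass from $U^+$ back to $U$, we fix two kernels $K_1,K_2$. We require that
$\hat K_1$ is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$, and that
$\hat K_2$ is supported in $[0,1]$ and equals $1$ on $[1/32,3/4]$. Taking these
cutoffs in the Gevrey class of order $4/3$, see \cite[Sections 1.3 and 1.4]{Hor},
we obtain
\begin{equation}\label{eq:gevrey}
|K_1(y)|+|K_2(y)|\le Ce^{-c|y|^{3/4}}.
\end{equation}

\begin{lemma}\label{lem:dom}
There is an absolute constant $L\ge1$ such that the following holds for large $j$.
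Let $v$ be real with $\|v\|_2\le1$ and $|\ip{g_j}{v}|\ge e^{-j^2}$. Then
\[
|\ip{g_j}{v}|\le L\,|\ip{\cC_{j,\theta}}{v}|
\]
for at least a fraction $j^{-11}/100$ of the points $\theta$ in
$\Theta_j^0=\{(a,b)\in\Theta_j:|b|\le j^3/R\}$.
\end{lemma}
\begin{proof}
Let $s=j^{-3}$ and $Y=|U^+(-is)|$. By \eqref{eq:gU} we have
$Y\ge|\ip{g_j}{v}|/3$, and so $\log(E/Y)\le2j^2$. For the set
$G=\{a\in\R:|U^+(a)|\ge Y/e\}$, inequality \eqref{eq:jensen} gives
\[
0\le2j^2P_s(G)-\big(1-P_s(G)\big).
\]
Thus $P_s(G)\ge1/(3j^2)$. The measure $P_s$ has mass at most $2j^{-3}$ outside
$[-1/2,1/2]$, and its density is at most $j^3/\pi$. Hence
$G_0=G\cap[-1/2,1/2]$ has Lebesgue measure at least $j^{-5}/2$.

For $K\in\{K_1,K_2\}$ and $|\omega|\le1/2$, Poisson summation gives
\[
\frac12\sum_{k\in\Z}K(k/2-y)e^{-2\pi i\omega k/2}=\hat K(\omega)e^{-2\pi i\omega y}.
\]
We use this with $(\omega,y)=(\xi t^2,Ra)$ for $K_1$ and with $(\omega,y)=(\xi,0)$
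for $K_2$. Integration against $V$ yields
\[
U^+(a)=\frac14\sum_{k\in\Z^2}K_1(k_1/2-Ra)\,K_2(k_2/2)\,
U\Big(\frac{k_1}{2R},\frac{k_2}{2R}\Big).
\]
By \eqref{eq:gevrey}, the weights have bounded $l_1$ norm. The terms with
$|k_1/2-Ra|>j^3$ or $|k_2/2|>j^3$ contribute at most $CEe^{-cj^{9/4}}$, which is
less than $Y/(2e)$. So for each $a\in G_0$ there is $(a',b')\in\Theta_j^0$ with
\[
|a'-a|\le j^3/R,\qquad|U(a',b')|\ge cY\ge|\ip{g_j}{v}|/L.
\]
Each such point serves a set of values $a$ of measure at most $2j^3/R$. There are
therefore at least $Rj^{-8}/4$ of them. Since $|\Theta_j^0|\le25Rj^3$, the lemma
follows.
\end{proof}

\begin{proposition}\label{prop:imit}
Let $j$ be large, let $\Phi$ be a frame with upper bound $B$, and let
$|S|\le e^{j^2}$. There are $r=j^{14}$ points $\theta_k=(a_k,b_k)\in\Theta_j$,
with $|a_k-a_l|\ge2^{-j}$ for $k\neq l$, such that the edges $\cC_{j,\theta_k}$
$(L,2\sqrt Be^{-j^2})$-imitate $g_j$ on $S$.
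\end{proposition}
\begin{proof}
For $i,l\in S$, let $\mathcal V_{il}$ be the real span of the real and imaginary
parts of $\phi_i$ and $\phi_l$. Its dimension is at most $4$, so its unit ball has
an $e^{-2j^2}$-net with at most $81e^{8j^2}$ points. All these nets together have
at most $81e^{10j^2}$ points.

Choose the $\theta_k$ independently and uniformly from $\Theta_j^0$. By Lemma
\ref{lem:dom}, for each net point $v$ the inequality
\[
|\ip{g_j}{v}|\le L\max_k|\ip{\cC_{j,\theta_k}}{v}|+e^{-j^2}
\]
fails with probability at most $(1-j^{-11}/100)^r\le e^{-j^3/100}$. The separation
condition fails with probability at most $Cr^22^{-j}$. For large $j$ there is thus
a separated choice for which the inequality holds at all net points. Since
$(1+L)Ee^{-2j^2}\le e^{-j^2}$, it then holds on the unit ball of each
$\mathcal V_{il}$ with $2e^{-j^2}$ in place of $e^{-j^2}$.

Let $\Pi$ be the orthogonal projection of real $L^2$ onto $\mathcal V_{il}$. The
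compact convex set $\{\Pi\sum_kd_k\cC_{j,\theta_k}:\|d\|_1\le L\}$ has the support
function $v\mapsto L\max_k|\ip{\cC_{j,\theta_k}}{v}|$ on $\mathcal V_{il}$. Its
distance from $\Pi g_j$ is therefore at most $2e^{-j^2}$. If $d$ gives a nearest
point, then
$|\ip{g_j-\sum_kd_k\cC_{j,\theta_k}}{\phi}|\le2e^{-j^2}\|\phi\|_2$ for
$\phi\in\{\phi_i,\phi_l\}$.
\end{proof}

\subsection{Estimate of small coefficients}
For Theorem \ref{thm:single} we need a lower bound for most parabolas, and we can
afford to lose a power of $R$.

\begin{lemma}\label{lem:small}
For all $\beta>0$ and $\epsilon\in(0,1)$ there are $\beta',H_0>0$ such that the
following holds for large $j$, with $H=H_0j$. If $v$ is real, $\|v\|_2\le1$ and
$|\ip{g_{j,1}}{v}|\ge2^{-\beta j}$, then
$|\ip{\cC_{j,\theta}}{v}|\ge2^{-\beta'j}$ outside a fraction at most $\epsilon$ of
the rectangle $[-1,1]\times[-H/R,H/R]$.
\end{lemma}
\begin{proof}
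The density of $P_1$ is at least $1/(2\pi)$ on $[-1,1]$. Since $|U^+|\le E$,
\eqref{eq:jensen} and \eqref{eq:gU} give
\[
\int_{-1}^1\log\frac{E}{|U^+(a)|}\,da\le2\pi\log\frac E{|U^+(-i)|}\le C(1+\beta)j.
\]
By Markov's inequality, $|U^+(a)|\ge Ee^{-C_1j}$ outside a fraction $\epsilon/2$
of $[-1,1]$, where $C_1=C_1(\beta,\epsilon)$. Fix such an $a$. The function
$F(y)=U(a,y/R)/E$ is entire and satisfies $|F(z)|\le e^{\pi|\im z|}$.

Let $K(y)=K_2(y)e^{-\pi y^2/H}$. Then $\hat K$ is the convolution of $\hat K_2$
with $\sqrt He^{-\pi H\xi^2}$. Hence
$|\hat K(\xi)-\one_{\{\xi>0\}}|\le Ce^{-cH}$ for $1/16\le|\xi|\le1/2$, and
\[
e^{-C_1j}\le\frac{|U^+(a)|}E\le\Big|\int K(y)F(y)\,dy\Big|+Ce^{-cH}
\le C\max_{|y|\le H}|F(y)|+Ce^{-cH}.
\]
If $H_0$ is large enough, there is thus $y_0\in[-H,H]$ with $|F(y_0)|\ge e^{-H}$.

Let $P_z$ denote the Poisson kernel at a nonreal point $z$. Jensen's inequality,
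applied to $F(z)e^{\pm\pi iz}$ in the two half-planes, gives
\[
\log|F(z)|\le\pi|\im z|+\int_\R P_z(y)\log|F(y)|\,dy.
\]
We average this over the circle $|z-y_0|=H$. On two thirds of the circle
$|\im z|\ge H/2$, and there $P_z\ge c/H$ on $[-H,H]$. The function $\log|F|$ is
subharmonic, and it is nonpositive on $\R$. Consequently
\[
-H\le\log|F(y_0)|\le\pi H+\frac cH\int_{-H}^H\log|F(y)|\,dy.
\]
So the mean of $\log(1/|F|)$ over $[-H,H]$ is at most $CH$. A second application
of Markov's inequality gives $|F|\ge e^{-2CH/\epsilon}$ outside a fraction
$\epsilon/2$ of this interval.
\end{proof}

\subsection{Estimate of cluster coherence for narrow strips}

\begin{lemma}\label{lem:shear}
Let $0<\epsilon<1$ and $h_j\le2^{-(1+\epsilon)j}$. Each $f\in\cF_j$ has a shearlet
cluster $\Lambda$ such that $\|\one_{\Lambda^c}\mathbf\Psi^*f\|_1$ decays rapidly
and $\kappa(\Lambda)\le Cj^{14}2^{-\epsilon j/4}$, uniformly in $f$.
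\end{lemma}
\begin{proof}
Consider one edge $\cC_{j,\theta}$. Its slope is at most $1/10$ on the support of
$w$. By non-stationary phase in \eqref{eq:ft}, it is the sum of a function with
spectrum in $\{|\xi_1|\le|\xi_2|/2,\ R/16\le|\xi_2|\le R/2\}$ and a remainder whose
Schwartz seminorms decay rapidly. By \eqref{eq:spec} and admissibility, we need
only consider the elements \eqref{eq:shear} with $|j'-j|\le1$. For these put
\[
t=2^{-j'}k_1,\qquad\tau_1=l+2^{j'+1}at,\qquad\tau_2=2^{2j'}(at^2+b)+lk_1-k_2.
\]
Taking the argument of $\psi_{j',l}$ as a new variable $y$, we find that
$\ip{\cC_{j,\theta}}{\psi^{\rm v}_{j',l,k}}$ equals
\[
2^{-3j'/2}R\int w(t+2^{-j'}y_1)\,
\sigma\big(4^{j-j'}(y_2-ay_1^2-\tau_1y_1-\tau_2)\big)\overline{\psi_{j',l}(y)}\,dy.
\]
Insert the Fourier integral of $\sigma$, on which $1/16\le|\xi|\le1/2$, and
integrate by parts in $y_1$ and in $\xi$. This bounds the coefficient by
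$C_q2^{j/2}(1+|\tau_1|+|\tau_2|)^{-q}$ for every $q$. If $|t|>1/8$, the support of
$w$ forces $|y_1|\ge|k_1|/2$, and we gain a further factor $|k_1|^{-q}$.

Let $T=2^{\epsilon j/4}$. As the cluster of the edge we take the above indices
with $|t|\le1/8$ and $|\tau_1|,|\tau_2|\le T$. Let $\Lambda$ be the union of these
clusters over the edges of $f$. For fixed $j'$ and $k_1$, the pairs
$(\tau_1,\tau_2)$ are distinct points of a translate of $\Z^2$. Summing the
coefficient bounds shows that the residual decays rapidly.

For each edge and each $(j',k_1)$, at most $3T$ values of $l$ occur. By
\eqref{eq:shear},
\begin{equation}\label{eq:pointwise}
\sum_{i\in\Lambda}|\psi_i(x)|\le Cj^{14}T2^{3j/2}.
\end{equation}
The elements of the cluster have spectrum in $\{|\xi_2|\ge R/64\}$, and $P_M$
preserves this property. In \eqref{eq:coh} we therefore need only consider
shearlets $\psi$ whose spectrum meets this set. If such a $\psi$ has scale $j'$
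and shear $l$, then $2^{2j'}\ge cR$. In the horizontal cone we also have
$(|l|+1)2^{j'}\ge cR$. In all cases \eqref{eq:shear} and its horizontal
counterpart give
\[
\sup_{x_1}\int|\psi(x)|\,dx_2\le C2^{3j'/2}/R,\qquad\|\psi\|_{L^1}\le C2^{-3j'/2}.
\]
The geometric mean of the two resulting bounds is
$\|P_M\psi\|_{L^1}\le C\sqrt{h_j/R}$. With \eqref{eq:coh} and
\eqref{eq:pointwise} we conclude that
$\kappa(\Lambda)\le Cj^{14}T(2^jh_j)^{1/2}$.
\end{proof}

\subsection{Estimate of coherence for a fixed strip}

\begin{lemma}\label{lem:cert}
Let $h_j\le h<\rho$ and $e_\theta=\cC_{j,\theta}/E$ for $\theta\in\Theta_j$. There
is $\gamma<1$ such that, for large $j$, every $f\in\cF_j$ satisfies \ref{C1} and
\ref{C2} with $\tau=j^8$.
\end{lemma}
\begin{proof}
Let $P$ be multiplication by $\one_{\{|x_1|>h\}}$. The number
$c_h=\|Pe_\theta\|_2^2>0$ is independent of $j$ and $\theta$. By Plancherel's
theorem, $\ip{Pe_\theta}{Pe_{\theta'}}=c_h\Gamma(R(\theta-\theta'))$, where
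\[
\Gamma(y)=\frac{\iint_{|t|>h}w(t)^2|\hat\sigma(\xi)|^2
e^{-2\pi i\xi(y_1t^2+y_2)}\,dt\,d\xi}{\iint_{|t|>h}w(t)^2|\hat\sigma(\xi)|^2\,dt\,d\xi}.
\]
This is the Fourier transform of a symmetric, absolutely continuous probability
measure on $\R^2$. Hence $\Gamma$ is real and continuous, vanishes at infinity, and
has modulus less than $1$ away from the origin. So
$\gamma_0=\sup_{|y|\ge1/2}|\Gamma(y)|<1$. Integration by parts in $t$ gives
$|\Gamma(y)|\le C/|y_1|$. In particular,
\begin{equation}\label{eq:far}
|\Gamma(R(\theta-\theta'))|\le C2^{-j}\qquad\text{if }|a-a'|\ge2^{-j-1}.
\end{equation}

Write $f=\sum_{\theta\in T}d_\theta e_\theta$ with $|T|\le j^{14}$. By
\eqref{eq:far}, the matrix $\Gamma_T=(\Gamma(R(\theta-\theta')))_{\theta,\theta'\in T}$
differs from the identity by $O(j^{14}2^{-j})$ as an operator on $l_2$ and on
$l_\infty$. Every $x=\sum_{\theta\in T}x_\theta e_\theta$ thus satisfies
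\[
\|x\|_2\le j^7\Big(\sum_{\theta\in T}|x_\theta|^2\Big)^{1/2}\le Cj^7\|Px\|_2
\le Cj^7\|P_Kx\|_2,
\]
which gives \ref{C2}. Now put $z=\Gamma_T^{-1}(\sgn d_\theta)_{\theta\in T}$ and
$v=c_h^{-1}\sum_{\theta\in T}z_\theta Pe_\theta$. Then $v\in\cH_K$,
$\|v\|_2\le Cj^7$, $\|z\|_\infty\le1+o(1)$, and
$\ip{e_\theta}{v}=\sgn d_\theta$ on $T$. If $\theta\notin T$, then \eqref{eq:far}
applies to all but at most one $\theta'\in T$. For the remaining one we have
$|R(\theta-\theta')|\ge1/2$. Hence $|\ip{e_\theta}{v}|\le\gamma_0+o(1)$, and
\ref{C1} holds with $\gamma=(1+\gamma_0)/2$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:narrow}]
Combine Lemma \ref{lem:shear} with \eqref{eq:kkz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S$ be a significant set for $g=g_j\in\cH_M$. Proposition \ref{prop:imit}
provides edges $e_k=\cC_{j,\theta_k}$ which $(L,\eta)$-imitate $g$ on $S$, with
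$\eta=2\sqrt Be^{-j^2}$. By \eqref{eq:gnorm} we may take $Q=\sqrt BE$. From
\eqref{eq:mu} and \eqref{eq:gnorm} we get $\mu^2\ge cA2^j/n$. Therefore
\[
\frac{\mu^2}{n^2Q}\ge\frac{cA}{\sqrt B\,n^3}\ge c\sqrt B\,e^{-3j^2/4},
\]
and \eqref{eq:hyp} holds for large $j$. Every combination of the $e_k$ with
coefficients in $[-1,1]$ belongs to $\cF_j$. Thus (i) follows from Theorem
\ref{thm:abstract} and the first inequality above. Part (ii) follows from
Proposition \ref{prop:cluster}, because
$\|\Phi^*g\|_1\ge\sqrt A\|g\|_2\ge c\sqrt A\,2^{j/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Admissibility, \eqref{eq:spread} and \eqref{eq:gnorm} give
$n(g_j,\Phi^{(j)})B_j/A_j\le2^{Cj}$. Apply Theorem \ref{thm:main}(i) and Lemma
\ref{lem:min}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Fix $\epsilon\in(0,1/2)$ and write $\Phi=\Phi^{(j)}$. For $|b_0|\le2$, let $X$ be
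the coefficient sequence of $g_{j,1}(x_1,x_2-b_0)\in\cH_M$. Admissibility gives
$\|X\|_p\le2^{Cj}$ and $\|X\|_1\ge2^{-Cj}$. The entries of modulus less than $t$
contribute at most $t^{1-p}\|X\|_p^p$ to $\|X\|_1$. So there is $\beta$,
independent of $j$ and $b_0$, such that
\[
S=\{i:|X_i|\ge2\sqrt{B_j}\,2^{-\beta j}\}
\]
carries at least a fraction $1-\epsilon$ of $\|X\|_1$. Take $\beta'$ and $H$ from
Lemma \ref{lem:small}, applied with $\beta$ and $\epsilon^2$. Put
$t_j=\sqrt{B_j}\,2^{-\beta'j}$.

For $i\in S$, that lemma applies to a translate of either $\re\phi_i/\sqrt{B_j}$
or $\im\phi_i/\sqrt{B_j}$. Hence $|\ip{\cC_{j,\theta}}{\phi_i}|\ge t_j$ outside a
fraction $\epsilon^2$ of the rectangle $[-1,1]\times[b_0-H/R,b_0+H/R]$. We sum over
$i\in S$ with weights $|X_i|$ and use Markov's inequality. For all $\theta$ outside
a fraction $\epsilon$ of the rectangle, the set
$\{i:|\ip{\cC_{j,\theta}}{\phi_i}|\ge t_j\}$ then carries at least a fraction
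$1-2\epsilon$ of $\|X\|_1$. A cluster with residual less than $t_j$ contains this
set, so its concentration is at least $1-2\epsilon$.

Cover $[-1,1]^2$ by non-overlapping rectangles of this kind. The union $Z_j$ of
their exceptional sets has measure at most $8\epsilon$. Let $\mathcal Z_\epsilon$
be the set of all $\theta$ that admit clusters with rapidly decaying residual and
$\limsup_j\kappa(\Lambda_j)<1-2\epsilon$. Since $t_j\ge2^{-Cj}$, each such
$\theta$ lies in $Z_j$ for all large $j$. By Fatou's lemma,
$\mathcal Z_\epsilon$ has outer measure at most $8\epsilon$. These sets increase
as $\epsilon$ decreases. Hence all of them, and their union, have measure zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two} and Remark \ref{rem:sharp}]
Let $\cB$ be the tensor product of a Daubechies basis with two vanishing moments
in $x_1$ and a smooth Meyer basis in $x_2$, both starting with scaling functions
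at level $0$; see \cite{Dau}. The coefficients of a Schwartz function are
$O(2^{-5l/2})$ at level $l$ in $x_1$. They decay rapidly in the level in $x_2$ and
in the position. So they belong to $l_{1/2}$, and $\cB$ is admissible.

Infinitely many elements of $\cB$ are supported in $\{x_1\ge1\}$ and have spectrum
in $\{|\xi_2|>R\}$. They lie in $\cH_K$ and are orthogonal to all edges at scale
$j$. We choose the $u_\theta$, $\theta\in\Theta_j$, among them, and construct the
two frames as in Section \ref{sec:two} with $\tau=j^8$. The number $\nu$ is at most
$2^{Cj}$, and each Schwartz seminorm of $D\varphi$ is at most
$2^{Cj}\|\varphi\|_2$. Both sequences of frames are therefore admissible. The error
bound follows from Lemma \ref{lem:cert} and Theorem \ref{thm:twoabs}.

For Remark \ref{rem:sharp}, choose the $u_\theta$ with the same spectral condition
but with support in the missing strip. Apply Remark \ref{rem:one} with
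$\tau'=2^{(\beta+2)j}$. The resulting frames are again admissible, and the error is
at most $j^7E/\tau'\le2^{-\beta j}$.
\end{proof}

\section{Summary and conclusion}\label{sec:end}

We have determined the exponent of the widest gap across which $l_1$ analysis
minimization recovers a component of parabolic edges with rapidly decaying error.
Over all admissible frames this width is $2^{-j+o(j)}$, and shearlets attain it.
Further components and other data terms cannot increase it. The limit is not caused
by a lack of information, since two frames that share the edges recover the same
images exactly across a fixed strip.

The scope of these statements is as follows.
\begin{enumerate}[label=(\arabic*)]
\item Corollary \ref{cor:main} excludes rapid decay, the conclusion obtained in
\cite{GK,Do}. It does not exclude a fixed polynomial rate, and by Remark
\ref{rem:sharp} no result for all admissible frames can.
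\item The lower bound for the minimizers is a worst-case bound over images with up
to $j^{14}$ edges. For a single fixed parabola we exclude guarantees based on
clusters, and we make no claim about the minimizers. The powers $j^{14}$ and $j^3$
have not been optimized.
\item Theorem \ref{thm:two} uses the grid and the separation in the definition of
$\cF_j$, and only the sum of its two outputs is meaningful. The lower bounds remain
valid for every larger class of images.
\end{enumerate}

\end{document}
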